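# A short proof of strong $L_1$ consistency of the Bernstein–Kantorovich copula density estimator under uniform mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Sancetta's theorem on almost sure $L_1$ convergence of the Bernstein–Kantorovich estimator of an arbitrary copula density, for known marginals and uniformly mixing data. The mean value theorem reduces the problem to one average of bounded real variables, and Azuma's inequality controls that average. No mixing rate is needed. It suffices that the orders $m_k$ tend to infinity and that $\prod_k(m_k+1)=o(n^2)$. The same lemmas, together with the Jessen–Marcinkiewicz–Zygmund theorem, recover Sancetta's pointwise result under its original integrability and rate assumptions.

*AMS subject classification:* 62G07; 62G20

*Keywords:* Bernstein polynomial; Kantorovich polynomial; Copula; Uniform mixing; Pathwise inequality

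## 1. Introduction and notation

When the marginals of a random vector in $\mathbb R^K$ are known, estimating its law amounts to estimating its copula, a distribution on $[0,1]^K$ with uniform marginals. Suppose the copula has a density $f$. Smoothing a histogram with binomial weights gives the Bernstein–Kantorovich estimator $f_n$. Sancetta [14, Theorem 8] states that $f_n\to f$ in $L_1$ almost surely for every $f$, under a condition that ties the order of the polynomial to the uniform mixing rate of the data. This paper gives a short proof of that theorem under weaker assumptions.

The proof rests on one observation. The estimator is an average of beta densities, and if the histogram has $M$ cells, these densities lie below a common function whose integral is $\pi^K\sqrt M$. We smooth the absolute value at the scale of this function and add the observations one at a time. Up to a small deterministic term, this bounds the $L_1$ error by an average of bounded real variables with small conditional means.

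The estimator goes back to Vitale [17] and was applied to copulas by Sancetta and Satchell [15]. Other work treats strongly mixing data [4], uniform convergence on interior compact sets [6] and asymptotic normality with unknown marginals [8]. Ouimet [11] surveys the literature. We know of no earlier proof of the $L_1$ theorem other than the one in [14], with which ours is compared in Section 2.1.1.

The general method is borrowed. Deterministic inequalities are used to derive martingale inequalities by Beiglböck and Siorpaes [5] and by Rakhlin and Sridharan [12]. Agarwal and Duchi [2] and Abélès et al. [1] combine such inequalities with a time lag to treat mixing data in learning theory, and Lemma 11 is a version of their blocking step. Exponential convergence of bounded averages under uniform mixing is also known [7,16]. Lemmas 9 and 10 are classical (see [10] for Kantorovich's approximation theorem), and we include their proofs. What is added here is the weighted $L_1$ inequality (7) and its application to $f_n$.

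Section 2 defines the estimator and states the results. Section 3 contains the proofs.

### 1.1. Notation

Let $Q:=[0,1]^K$. We write $\|\cdot\|_1$ for the norm of $L_1(Q)$ and $|A|$ for the Lebesgue measure of a set $A$. Distances in $Q$ are $|v-u|:=\sum_k|v_k-u_k|$.

The order $m=m(n)=(m_1,\dots,m_K)$ is a nonrandom vector of positive integers. For $i\in\prod_k\{0,\dots,m_k\}$, put

$$
M:=\prod_{k=1}^K(m_k+1),\qquad p_i:=\prod_{k=1}^K\Big[\frac{i_k}{m_k+1},\frac{i_k+1}{m_k+1}\Big),
$$

$$
P_{j,r}(y):=\binom rj y^j(1-y)^{r-j},\qquad b_i(u):=M\prod_{k=1}^K P_{i_k,m_k}(u_k).
$$

Intervals ending at $1$ include that point, so the cells $p_i$ partition $Q$. Their common volume $1/M$ is denoted $|p(i,m)|$ in [14]. Let $i(v)$ be the index of the cell containing $v$. Each $b_i$ is a product of beta densities, hence a probability density on $Q$.

## 2. Consistency of the Kantorovich estimator

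As in [14], we observe $Q$-valued variables $U_1,U_2,\dots$ with uniform marginals. The Kantorovich operator and the estimator are

$$
T_mg:=\sum_i\Big(\int_{p_i}g\Big)b_i,\qquad f_n:=\frac1n\sum_{s=1}^n b_{i(U_s)}. \tag{1}
$$

Let $\mathcal F_t:=\sigma(U_1,\dots,U_t)$, with $\mathcal F_t$ trivial for $t\le0$. The uniform mixing coefficients are the nonincreasing numbers

$$
\varphi_j:=\sup\big\{|\Pr(B\mid A)-\Pr(B)|:\ t\ge1,\ A\in\mathcal F_t,\ \Pr(A)>0,\ B\in\sigma(U_s,\ s\ge t+j)\big\}.
$$

**Condition 1.** Every $U_s$ has the copula density $f$, and $\varphi_j\to0$.

**Condition 2.** $\min_k m_k\to\infty$ as $n\to\infty$.

**Condition 3.** The function $f(\ln^+f)^{K-1}$ is integrable and, for some $\varepsilon\in(0,1]$,

$$
\Big(1+\sum_{j=1}^{n-1}\varphi_j\Big)^2=O(n^{1-\varepsilon}). \tag{2}
$$

**Remark 4.** Condition 3 is used only for pointwise convergence. In [14], the $L_1$ theorem also assumes stationarity, the rate (2), and a bound on $\max_km_k$ in terms of $\min_km_k$.

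**Theorem 5.** *Under Conditions 1 and 2, if $\sqrt M/n\to0$, then $\|f_n-f\|_1\to0$ almost surely.*

**Remark 6.** This contains [14, Theorem 8]. Conditions 1 and 2 of that paper imply ours. Its growth assumption is $n^\varepsilon M^{-(1-\alpha)}\to\infty$ for some $\alpha\in[0,1/2)$, and this gives $\sqrt M/n\le M^{1-\alpha}/n^\varepsilon\to0$.

The next two statements contain [14, Theorem 10 and Corollary 11].

**Theorem 7.** *Under Conditions 1–3, if $n^\varepsilon M^{-(2-\alpha)}\to\infty$ for some $\alpha\in[0,1/2)$, then almost surely $f_n(u)\to f(u)$ for almost every $u\in Q$.*

**Corollary 8.** *Under the assumptions of Theorem 7, for each $\beta>0$ there is a nonrandom set $S\subset Q$ with $|S|>1-\beta$ such that $\sup_S|f_n-f|\to0$ almost surely.*

### 2.1. Further remarks

#### 2.1.1. Comparison with the original argument

The proof in [14] truncates the binomial weights, applies Scheffé's identity, takes a union bound over exponentially many sets of cells, and invokes Rio's inequality for dependent sequences [13]. For the bias it quotes an almost everywhere convergence theorem for Kantorovich polynomials. The proof of Theorem 5 needs none of these steps. The only concentration result it uses is Azuma's inequality for real martingales.

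It also avoids a gap. In the proof of [14, Lemma 16], a sum over the window $\{i:|i_k/m_k-u_k|\le m_k^{-\alpha}\text{ for all }k\}$ is moved outside an integral in $u$, although the window depends on $u$. The union bound then counts the subsets of one window only. If all cells are counted, that argument requires the stronger assumption $M=o(n^\varepsilon)$. Theorem 5 establishes the statement in its full original range.

#### 2.1.2. Can the order grow faster?

If $\sqrt M/n\to\infty$, then $\|f_n-f\|_1\to2$ for every sample sequence. Thus the exponent of $M$ in Theorem 5 is optimal.

Indeed, under the density $b_i$ the $k$th coordinate has variance at most $1/(4(m_k+1))$. By Chebyshev's inequality, for each $t>0$ the density $b_i$ gives mass at least $1-K/t^2$ to a box of volume at most $t^K/\sqrt M$. Hence $f_n$ gives at least this mass to a set $A_n$ with $|A_n|\le nt^K/\sqrt M\to0$. Since $\|f_n-f\|_1\ge2\int_{A_n}(f_n-f)$, we get $\liminf_n\|f_n-f\|_1\ge2(1-K/t^2)$. Now let $t\to\infty$.

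## 3. Proof of Theorem 5

We begin with the common bound on the beta densities.

**Lemma 9.** *For all $i$ and all $u\in(0,1)^K$,*

$$
b_i(u)\le G(u):=\sqrt M\prod_{k=1}^K\big(u_k(1-u_k)\big)^{-1/2}.
$$

*Moreover, $\|G\|_1=\pi^K\sqrt M$.*

**Proof.** Let $0<y<1$, $w:=y(1-y)$ and $r\ge1$. For $|t|\le\pi$,

$$
|1-y+ye^{\mathrm it}|^2=1-4w\sin^2(t/2)\le e^{-4wt^2/\pi^2}.
$$

Since $P_{j,r}(y)$ is a Fourier coefficient of $(1-y+ye^{\mathrm it})^r$,

$$
P_{j,r}(y)\le\frac1{2\pi}\int_{\mathbb R}e^{-2rwt^2/\pi^2}\,dt=\sqrt{\frac{\pi}{8rw}}\le\frac1{\sqrt{(r+1)w}}.
$$

Multiply over the coordinates, and use $\int_0^1(y(1-y))^{-1/2}dy=\pi$. □

Next we treat the bias.

**Lemma 10.** *Under Condition 2, $\|T_mf-f\|_1\to0$.*

**Proof.** Fix $u$. Draw independent binomial variables $X_k$ with parameters $(m_k,u_k)$, and then a point $V$ uniformly in the cell $p_X$. By (1), $T_mg(u)=\mathbb Eg(V)$. Both $V_k$ and $X_k/m_k$ lie in the $k$th side of that cell, and $X_k/m_k$ has mean $u_k$ and variance at most $1/(4m_k)$. Hence

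$$
\mathbb E|V-u|\le\sum_{k=1}^K\Big(\frac1{m_k+1}+\frac1{2\sqrt{m_k}}\Big)\to0. \tag{3}
$$

So $T_mg\to g$ uniformly for Lipschitz $g$. Such functions are dense in $L_1(Q)$, and $T_m$ is an $L_1$ contraction by (1). □

Azuma's inequality [3] says that martingale differences $Y_1,\dots,Y_r$ with $|Y_j|\le c$ satisfy $\Pr(\sum_jY_j>t)\le\exp\{-t^2/(2rc^2)\}$ for $t>0$. We use it with a lag.

**Lemma 11.** *Let $1\le q\le n$. For $1\le s\le n$, let $\xi_s$ be $\mathcal F_s$-measurable with $|\xi_s|\le2$ and $\mathbb E[\xi_s\mid\mathcal F_{s-q}]\le\eta$, where $\eta$ is a constant. Then, for $x>0$,*

$$
\Pr\Big(\frac1n\sum_{s=1}^n\xi_s>\eta+x\Big)\le q\exp\Big\{-\frac{nx^2}{64q}\Big\}.
$$

**Proof.** Along each residue class modulo $q$, the variables $\xi_s-\mathbb E[\xi_s\mid\mathcal F_{s-q}]$ are martingale differences bounded by $4$. Each class has at most $2n/q$ terms. On the event in question, the sum over some class exceeds $nx/q$. Apply Azuma's inequality to each class. □

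**Proof of Theorem 5.** Fix an integer $q\ge1$ and let $n\ge q$. Define the random functions

$$
D_s:=b_{i(U_s)}-T_mf,\qquad S_t:=D_1+\dots+D_t,
$$

with $S_t:=0$ for $t\le0$. Thus $S_n=n(f_n-T_mf)$. Each $D_s$ is the difference of two probability densities lying below $G$, so

$$
|D_s|\le G,\qquad\|D_s\|_1\le2. \tag{4}
$$

Put $\Delta_{s,i}:=\Pr(U_s\in p_i\mid\mathcal F_{s-q})-\Pr(U_s\in p_i)$. Then, almost surely,

$$
\mathbb E[D_s\mid\mathcal F_{s-q}]=\sum_i\Delta_{s,i}b_i,\qquad\sum_i|\Delta_{s,i}|\le2\varphi_q. \tag{5}
$$

The inequality holds because its left side is twice the maximum of $\Pr(U_s\in B\mid\mathcal F_{s-q})-\Pr(U_s\in B)$ over the finitely many unions $B$ of cells.

Now fix $u\in(0,1)^K$, suppress it from the notation, and set

$$
\psi(x):=\sqrt{x^2+(q^2G)^2}.
$$

Then $\psi(x)\ge|x|$, $|\psi'|\le1$ and $|\psi''|\le1/(q^2G)$. By (4), every point between $S_{s-1}$ and $S_s$ is within $qG$ of $S_{s-q}$. At such a point, $\psi'$ differs from $\psi'(S_{s-q})$ by at most $1/q$. The mean value theorem therefore gives

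$$
\psi(S_s)-\psi(S_{s-1})\le\psi'(S_{s-q})D_s+\frac{|D_s|}{q}. \tag{6}
$$

Sum (6) over $s=1,\dots,n$, integrate in $u$ and divide by $n$. Since $\psi(S_0)=q^2G$, we obtain

$$
\|f_n-T_mf\|_1\le\frac{q^2\pi^K\sqrt M}{n}+\frac2q+\frac1n\sum_{s=1}^n\xi_s,
\qquad\xi_s:=\int_Q\psi'(S_{s-q})D_s\,du. \tag{7}
$$

The function $\psi'(S_{s-q})$ is $\mathcal F_{s-q}$-measurable and bounded by $1$ in absolute value. So $\xi_s$ is $\mathcal F_s$-measurable, $|\xi_s|\le2$ by (4), and $\mathbb E[\xi_s\mid\mathcal F_{s-q}]\le2\varphi_q$ by (5).

The $\xi_s$ depend on $n$ through $m$, but Lemma 11 applies for each $n$, and its bound is summable in $n$ for every $x>0$. By the Borel–Cantelli lemma and $\sqrt M/n\to0$,

$$
\limsup_{n\to\infty}\|f_n-T_mf\|_1\le\frac2q+2\varphi_q\quad\text{almost surely}.
$$

Let $q\to\infty$ and apply Lemma 10. □

**Remark 12.** In [14] the mixing coefficients are written with a finite horizon $n$. The theorem stated there follows equally if the $\varphi_j$ in (2) are computed from $U_1,\dots,U_n$ alone, and so depend on $n$. Take $q=\lceil n^{(1-\varepsilon)/2}\ln n\rceil$ in (7). Then $q\to\infty$ and $\varphi_q\le q^{-1}\sum_{j<n}\varphi_j\to0$. The growth assumption in Remark 6 gives $q^2\sqrt M/n\to0$, and the bound of Lemma 11 remains summable.

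The pointwise statements need one further classical result, the theorem of Jessen, Marcinkiewicz and Zygmund [9]. It says that if the density $f$ has $f(\ln^+f)^{K-1}\in L_1(Q)$, then for almost every $u$ the averages $f_R:=|R|^{-1}\int_Rf$, over axis-parallel boxes with $u\in R\subset Q$, are bounded and tend to $f(u)$ as $\operatorname{diam}R\to0$.

**Proof of Theorem 7.** Take $q=\lceil n^{1/2-\varepsilon/6}\rceil$ and $x=n^{-\varepsilon/3}\ln n$. By (2),

$$
\varphi_q\le q^{-1}\sum_{j<n}\varphi_j=O(n^{-\varepsilon/3}),
$$

so $2\varphi_q\le x$ for large $n$. Also $nx^2/q\ge(\ln n)^2/2$, because $\varepsilon\le1$.

For $u\in(0,1)^K$, (4) and (5) allow us to apply Lemma 11 to $\xi_s=\pm D_s(u)/G(u)$ with $\eta=2\varphi_q$. For large $n$ this gives

$$
\Pr\big(|f_n(u)-T_mf(u)|>2xG(u)\big)\le2n\exp\{-(\ln n)^2/128\}. \tag{8}
$$

Fix $\delta\in(0,1/2)$ and let $Q_\delta:=[\delta,1-\delta]^K$. Since $\sqrt M=o(n^{\varepsilon/(4-2\alpha)})$ and $4-2\alpha>3$, we have $x\sup_{Q_\delta}G\to0$. The right side of (8) remains summable after a union bound over a grid in $Q_\delta$ with mesh at most $n^{-3}$ and $O(n^{3K})$ points.

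Moreover, $P'_{j,r}=r(P_{j-1,r-1}-P_{j,r-1})$, where terms with an index out of range vanish. Hence the first partial derivatives of $f_n$ and $T_mf$ are bounded by $M^2\le n^2$ for large $n$. Passing from the grid to all of $Q_\delta$ thus costs $O(1/n)$, and the Borel–Cantelli lemma gives

$$
\sup_{Q_\delta}|f_n-T_mf|\to0\quad\text{almost surely}. \tag{9}
$$

For the bias, fix an interior point $u$ at which the conclusion of the Jessen–Marcinkiewicz–Zygmund theorem holds, and let $V$ be as in the proof of Lemma 10. Its coordinates are independent. The ratio $P_{j,r}(y)/P_{j-1,r}(y)$ is at least $1$ exactly when $j\le(r+1)y$. So the density of $V_k$ is unimodal and is largest at $u_k$.

Decomposing this density into its level sets writes it as a mixture of uniform densities on intervals containing $u_k$. Therefore $V$ can be generated as a uniform point in a random box $R\ni u$, and $T_mf(u)=\mathbb Ef_R$. A uniform point in an interval of length $\ell$ has mean distance at least $\ell/4$ from any fixed point. Hence (3) gives

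$$
\mathbb E\operatorname{diam}R\le4\,\mathbb E|V-u|\to0.
$$

Thus $f_R$ is bounded and tends to $f(u)$ in probability, so $T_mf(u)\to f(u)$. Combine this with (9) along a sequence $\delta\downarrow0$. □

**Proof of Corollary 8.** We have just shown that $T_mf\to f$ almost everywhere. By Egorov's theorem, this convergence is uniform on a nonrandom set $S'$ with $|S'|>1-\beta/2$. Choose $\delta$ with $|Q_\delta|>1-\beta/2$, put $S:=S'\cap Q_\delta$, and use (9). □
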